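# THE EXACT COST OF AN UNKNOWN DRIFT IN THE SEMIPARAMETRIC MODEL FOR fMRI DATA WITH RANDOMIZED STIMULI

Claude

*Autonomous unpublished manuscript*

*Abstract:* Semiparametric inference for functional magnetic resonance imaging (fMRI) is usually justified by letting the drift become smoother as the run becomes longer, so that it costs nothing in the limit. We determine its cost when it does not. The stimuli are random, finitely dependent and nondegenerate, the errors have stationary weakly mixing increments, and the increments of the drift range over an arbitrary bounded, closed, shift-invariant set. For every linear contrast of the hemodynamic response, we obtain the exact asymptotic minimax risk under bounded loss. It is governed by the smallest Fisher information rate of error plus drift over all stationary laws on the drift class. A single difference-based estimate attains it, knowing neither the class nor the error law. The drift is free of cost for all such error laws if and only if the class has zero topological entropy. For Gaussian errors with spectral density bounded away from zero and infinity, the information lost equals a minimax risk for estimating the drift.

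*Key words and phrases:* Difference-based method, Fisher information, fMRI, incidental parameters, minimax risk, semiparametric model, topological entropy.

## 1. Introduction

At each voxel of the brain, an fMRI experiment records a time series with three ingredients: a response to the stimuli, a baseline drift, and temporally dependent noise. The first is described by the hemodynamic response function (HRF). The other two are nuisances, and they decide how small an activation can be detected.

The general linear model approach removes the drift with a few regressors and then prewhitens (Worsley et al. (2002)). Zhang and Yu (2008) treated the drift nonparametrically. They derived $\chi^2$ limits for tests that need an accurate estimate of $\mathbf R^{-1}$, the inverse of the error autocorrelation matrix, and Guo and Zhang (2015) supplied such an estimate by differencing and banding. In both papers the drift at scan $t$ is $d(t/n)$ for a fixed smooth function $d$. Its increments are $O(1/n)$, and it leaves no trace in the limit theory.

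In a scanner, however, the time between scans is fixed, and a longer run does not make the drift smoother. Knowledge of the drift, such as a bound on its size or slope, then defines a class of sequences that is invariant under time shifts. Over such a class the drift usually cannot be estimated consistently. Even $\mathbf R$ need not be identifiable, since a bounded stationary component may be assigned to either the drift or the error. The HRF remains estimable when the stimuli are randomized, and we ask how well.

We answer this for finitely dependent random stimuli, errors with stationary weakly mixing increments, and every bounded, closed, shift-invariant class $\mathcal X$ of drift increments. The errors need no moments, densities or mixing rates. There are three main results.

1. The asymptotic minimax risk for a contrast of the HRF obeys a variational principle: one minimizes a Fisher information rate over the stationary laws carried by $\mathcal X$. One estimate attains this risk for all such classes and error laws.
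2. A class is free of cost for every such error law exactly when it has zero entropy. Smoothness is not the dividing line: a chirp with a flat spectrum is free, whereas a fixed bound on the slope is not.
3. For Gaussian errors with spectral density bounded away from zero and infinity, the information is that of generalized least squares with the true $\mathbf R^{-1}$, minus a minimax risk for estimating the drift.

Efficient estimation in partly linear models has been studied with an estimable nuisance function (Cuzick (1992); Bhattacharya and Zhao (1997)). There the minimax risk of the nuisance appears only at second order (Golubev and Härdle (2000)). A first-order cost is known for linear nuisance spaces of dimension proportional to $n$ (Cattaneo, Jansson, and Newey (2018)). The work closest to our first result concerns independent observations with incidental parameters, where the empirical distribution of these parameters determines the bound (Bickel and Klaassen (1986); Pfanzagl (1993); Strasser (1996)). It covers neither dependent errors nor constraints that link neighboring values of the drift. Random regressors are known to protect linear estimates against nearly arbitrary noise (Goldenshluger and Polyak (1993); Liang and Recht (2023); Zhang et al. (2024)). To our knowledge, the best attainable risk over a general drift class has not been determined.

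We borrow several ideas. Minimizing Fisher information goes back to Huber (1964), and its link with Bayes risk to Brown (1971). Our estimate follows the tradition of adaptive estimation (Bickel (1982); Robinson (2005)), in the form of a growing set of moment conditions (Newey (1988)) or score matching (Hyvärinen (2005); Feng et al. (2024)). Zero entropy is known to permit the separation of a signal from noise (Furstenberg (1967); McGoff and Nobel (2020)). Lemma 2 adapts the exponential weights of Leung and Barron (2006).

Section 2 describes the model, the information and the estimate. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf I$ is an identity matrix, and $\Delta u_t=u_t-u_{t-1}$. The shift on $\mathbb R^{\mathbb Z}$ is $(\theta e)_t=e_{t+1}$, and $\partial_j=\partial/\partial e_j$. A *test function* is a smooth function of finitely many coordinates of $e\in\mathbb R^{\mathbb Z}$ that is bounded, as is each of its derivatives. The variable $Z$ is standard normal, with distribution function $\Phi$ and upper $\alpha$ quantile $z_\alpha$. The constant $C$ may change between occurrences.

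## 2. Model and Method

### 2.1. Semiparametric model for single-voxel fMRI

The model of Zhang and Yu (2008) is $\mathbf y=\mathbf S\mathbf h+\mathbf d+\boldsymbol\epsilon$. After reordering the columns of $\mathbf S$, it reads

$$y_t=x_t^T\mathbf h+u_t,\qquad u_t=d_t+\epsilon_t,\qquad x_t=(s_t^T,\dots,s_{t-m+1}^T)^T,\qquad t=1,\dots,n. \tag{2.1}$$

Here $s_t\in\mathbb R^\ell$ lists the $\ell$ types of stimuli at time $t$, and the HRF vector $\mathbf h$ has fixed length $p=\ell m$. We observe $\mathbf y$ and $s_{2-m},\dots,s_n$.

As in Guo and Zhang (2015), the stimuli are stationary, $g$-dependent and independent of the errors, with finite fourth moments. We also require their spectral density matrix to be nonsingular; see Condition A1. Write $\tilde s_t=s_t-Es_t$ and $\Gamma(k)=E(\tilde s_0\tilde s_k^T)$.

### 2.2. Assumptions on the error process and the drift

The increments $\eta_t=\Delta\epsilon_t$ are strictly stationary and weakly mixing (Condition A2). This allows linear processes with i.i.d. innovations, finitely dependent processes, long memory, infinite variance and a unit root.

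Let $\mathcal X$ be a nonempty closed subset of $[-B,B]^{\mathbb Z}$ with $\theta\mathcal X=\mathcal X$, and let $0\le\delta_n\to0$. The drift ranges over

$$\mathcal D_n=\Big\{\mathbf d\in\mathbb R^n:\ \frac1n\sum_{t=2}^n\min(1,|\Delta d_t-z_t|)\le\delta_n\ \text{ for some } z\in\mathcal X\Big\}. \tag{2.2}$$

The level of the drift is unrestricted. A positive $\delta_n$ admits, in addition, a smooth trend $d(t/n)$ and $o(n)$ jumps or spikes of any size. The drift of Guo and Zhang (2015) corresponds to $\mathcal X=\{0\}$.

### 2.3. Information

Split $a\in\mathbb R^p$ into blocks $a_0,\dots,a_{m-1}\in\mathbb R^\ell$, put $a_j=0$ for other $j$, and let $\dot a_j=a_j-a_{j-1}$. Then

$$a^T\Delta x_t=\sum_r\dot a_{t-r}^T\tilde s_r. \tag{2.3}$$

Let $\xi$ be a stationary real process. A square integrable $\mathbb R^\ell$-valued function $\psi_a(\xi)$ is its *score* in direction $a$ if

$$E\{f(\xi)\psi_a(\xi)\}=\sum_j\dot a_j\,E\,\partial_jf(\xi)\quad\text{for all real test functions } f. \tag{2.4}$$

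Test functions are dense in $L^2$, so the score is unique. The information rate is

$$J(a;\xi)=\sum_kE\{\psi_a(\xi)^T\Gamma(k)\psi_a(\theta^k\xi)\},$$

with $J(a;\xi)=\infty$ if there is no score.

Let $\mathcal M$ be the set of stationary laws on $\mathcal X$. For $Q\in\mathcal M$, let $\zeta\sim Q$ be independent of $\eta$, and put

$$J_Q(a)=J(a;\eta+\zeta),\qquad J_{\mathcal X}(a)=\inf_{Q\in\mathcal M}J_Q(a),\qquad v(\mathbf c)=\sup_{a\ne0}\frac{(\mathbf c^Ta)^2}{J_{\mathcal X}(a)}, \tag{2.5}$$

where $1/\infty=0$. For $\mathcal X=\{0\}$ we write $J_0(a)=J(a;\eta)$ and $v_0(\mathbf c)$.

### 2.4. Estimation of the HRF

For $b\in\mathbb R^p$, let $e_t(b)=\Delta y_t-b^T\Delta x_t$ for $2\le t\le n$, and $e_t(b)=0$ otherwise.

**Step I.** The initial estimate $\tilde{\mathbf h}$ minimizes $\sum_t\{1+e_t(b)^2\}^{1/2}$ over $b$, the sum being over $2\le t\le n$.

**Step II.** Consider the functions $\cos(\sum_j\omega_je_j)$ and $\sin(\sum_j\omega_je_j)$, each multiplied by a coordinate vector of $\mathbb R^\ell$, where $\omega$ is rational and finitely supported. List them as a *dictionary* $\phi_1,\phi_2,\dots$, with repetitions allowed, so that $\phi_k$ has $\omega_j=0$ for $|j|>k$ and $\sum_j|\omega_j|\le k$.

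Take $K\to\infty$ and $\lambda\to0$ slowly, for example $K=\lceil\log n\rceil$ and $\lambda=1/\log n$. Let $\mathcal T=\{K+2,\dots,n-K\}$, and let $f_{k,r}(b)$ be $\phi_k(\theta^re(b))$ minus its average over $r\in\mathcal T$. For $k,l\le K$, define

$$M_k(b)=\frac1n\sum_{r\in\mathcal T}s_r^Tf_{k,r}(b),\qquad \hat\Omega_{kl}=\frac1n\sum_{r,r'\in\mathcal T}f_{k,r}(\tilde{\mathbf h})^T\hat\Gamma(r'-r)f_{l,r'}(\tilde{\mathbf h})+\lambda1\{k=l\}.$$

Here $\hat\Gamma$ is the sample autocovariance of the stimuli, set to zero beyond lag $g$. With $\hat G=-\partial M(b)/\partial b^T$ evaluated at $\tilde{\mathbf h}$, put

$$\hat V=(\hat G^T\hat\Omega^{-1}\hat G+\lambda\mathbf I)^{-1},\qquad \hat{\mathbf h}=\tilde{\mathbf h}+\hat V\hat G^T\hat\Omega^{-1}M(\tilde{\mathbf h}). \tag{2.6}$$

If $\hat\Omega$ is not positive definite, put $\hat{\mathbf h}=\tilde{\mathbf h}$ and $\hat V=\mathbf I$.

The procedure does not try to separate the drift from the error. It uses only the fact that every function of their sum is uncorrelated with the stimuli.

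## 3. Theoretical Results

Let $\mathcal L:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. The maximum risk of an estimate $T$ of $\mathbf c^T\mathbf h$ is

$$\mathcal R_n(T)=\sup_{\mathbf h\in\mathbb R^p}\ \sup_{\mathbf d\in\mathcal D_n}E\,\mathcal L\big(\sqrt n\,|T-\mathbf c^T\mathbf h|\big),$$

where the expectation is over stimuli and errors.

**Theorem 1.** *Assume A1–A4 in the Appendix, and let $\mathbf c\neq0$. Then $v(\mathbf c)<\infty$ and, for $\hat{\mathbf h}$ in (2.6),*

$$\lim_{n\to\infty}\inf_T\mathcal R_n(T)=\lim_{n\to\infty}\mathcal R_n(\mathbf c^T\hat{\mathbf h})=E\,\mathcal L\big(v(\mathbf c)^{1/2}|Z|\big).$$

*The infimum is over all estimates, including those that use $\mathcal X$ and the laws of the stimuli and errors.*

Thus $v(\mathbf c)$ is the minimax variance, and its excess over $v_0(\mathbf c)$ is the cost of the drift. The proof shows that a stationary ergodic law on $\mathcal X$ is least favorable. The same constant fixes the smallest detectable activation.

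**Proposition 1.** *Assume A1–A4, and let $0<\alpha<1/2$.*

*(i) Let $\mathbf U$ be a $K_0\times p$ matrix of rank $K_0$, and let $\mathbb K=n(\mathbf U\hat{\mathbf h})^T(\mathbf U\hat V\mathbf U^T)^{-1}\mathbf U\hat{\mathbf h}$. Comparing $\mathbb K$ with the upper $\alpha$ quantile of $\chi^2_{K_0}$ gives a test of $\mathbf U\mathbf h=0$ with asymptotic level at most $\alpha$, uniformly over the null and $\mathcal D_n$.*

*(ii) Suppose $v=v(\mathbf c)>0$ and $\tau>z_\alpha v^{1/2}$. Reject $\mathbf c^T\mathbf h=0$ when $\sqrt n\,\mathbf c^T\hat{\mathbf h}>z_\alpha(\mathbf c^T\hat V\mathbf c)^{1/2}$. This test has uniform asymptotic level at most $\alpha$, and its minimum power over $\mathbf c^T\mathbf h=\tau/\sqrt n$ and $\mathbf d\in\mathcal D_n$ tends to $\Phi(\tau v^{-1/2}-z_\alpha)$. No test with that level has asymptotically larger minimum power.*

We next identify the classes that cost nothing. Let $N(L,\delta)$ be the smallest number of sequences such that every member of $\mathcal X$ is within $\delta$ of one of them at all of the coordinates $1,\dots,L$. The topological entropy of $\mathcal X$ is

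$$\operatorname{ent}(\mathcal X)=\sup_{\delta>0}\ \limsup_{L\to\infty}\frac{\log N(L,\delta)}{L}.$$

**Theorem 2.** *Assume A1 and A3.*

*(i) If $\operatorname{ent}(\mathcal X)=0$, then $J_{\mathcal X}=J_0$ and $v=v_0$ for every error law satisfying A2.*

*(ii) If $\operatorname{ent}(\mathcal X)>0$ and the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma$ sufficiently large, then $v(\mathbf c)>v_0(\mathbf c)$ for every $\mathbf c\ne0$.*

For Gaussian errors the cost can be expressed through $\mathbf R^{-1}$, with no reference to laws on $\mathcal X$. Let $\Sigma_n=\sigma^2\mathbf R$ be the covariance matrix of $\boldsymbol\epsilon$, and let $\mathbf S_0=\mathbf S-E\mathbf S$. Define

$$\rho_n(a)=\inf_{\hat{\mathbf d}}\ \sup_{\mathbf d}\ \frac1nE\big\{a^T\mathbf S_0^T\Sigma_n^{-1}(\hat{\mathbf d}-\mathbf d)\big\}^2 .$$

Here $\hat{\mathbf d}$ is any function of $\mathbf d+\boldsymbol\epsilon$ alone, and $\mathbf d$ ranges over (2.2) with $\delta_n=0$.

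**Theorem 3.** *Assume A1 and A3. Let $\{\epsilon_t\}$ be a zero-mean stationary Gaussian process with spectral density bounded away from zero and infinity. Then*

$$J_0(a)=\lim_{n\to\infty}\frac1nE(a^T\mathbf S_0^T\Sigma_n^{-1}\mathbf S_0a),\qquad J_{\mathcal X}(a)=J_0(a)-\lim_{n\to\infty}\rho_n(a).$$

*In particular, suppose $\mathbf R=\mathbf I$, the stimuli are i.i.d., and $m=1$. Then $\rho=\lim_n\inf_{\hat{\mathbf d}}\sup_{\mathbf d}n^{-1}E|\hat{\mathbf d}-\mathbf d|^2$ exists, $\rho<\sigma^2$, and*

$$v(\mathbf c)=\frac{v_0(\mathbf c)}{1-\rho/\sigma^2}. \tag{3.1}$$

**Remark 1.** A linear space of dimension $k$ has minimax risk $k\sigma^2/n$ per coordinate, and fitting it inflates the variance by about $n/(n-k)$. Formula (3.1) says that this degrees-of-freedom correction is exact for nonlinear classes too, provided degrees of freedom are measured by minimax risk.

## 4. Examples

The first two examples are in the setting of (3.1).

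### 4.1. Example 1: Bounded drift

Let $\mathcal X=\{\Delta d:\sup_t|d_t|\le b\}$. Then $\rho$ equals the minimax risk $\rho_N$ for a single normal mean in $[-b,b]$.

Indeed, a product prior gives $\rho\ge\rho_N$. Conversely, Lemma 3 and Theorem 3 give $\rho=E\{\epsilon_0-E(\epsilon_0\mid\Delta u)\}^2$ for some ergodic $Q$. This $Q$ lifts to an ergodic law for $d$ on $[-b,b]^{\mathbb Z}$. Under that law, $u_0=Eu_0+\lim_kk^{-1}\sum_{j=1}^k(u_0-u_j)$ is a function of $\Delta u$, so $\rho\le\rho_N$.

Bickel (1981) showed that $1-\rho_N/\sigma^2\sim\pi^2\sigma^2/b^2$ as $b/\sigma\to\infty$. Hence $v/v_0\sim b^2/(\pi^2\sigma^2)$. By comparison, take any estimate that is linear in $\mathbf y$ and unbiased under constant drift. The Gauss–Markov theorem, applied with independent signs $d_t=\pm b$, shows that its worst mean squared error is asymptotically at least $(1+b^2/\sigma^2)v_0/n$. Linear detrending and prewhitening therefore lose a factor of about $\pi^2$ or more for large $b/\sigma$.

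### 4.2. Example 2: Bounded slope

Let $\mathcal X=[-b,b]^{\mathbb Z}$ with $b\le\sigma$, and let $k$ be an integer of order $(\sigma/b)^{2/3}$. Averaging over blocks of length $k$ gives $\rho\le C\sigma^2/k$. A prior with independent signs on disjoint tents of slope $b$ and width $2k$ gives a lower bound of the same order. So $v/v_0-1$ is positive, and has exact order $(b/\sigma)^{2/3}$ as $b/\sigma\to0$.

### 4.3. Example 3: Oscillations and chirps

Let $\mathcal X$ consist of the increments of $d_t=b\cos(\omega_2t^2+\omega_1t+\omega_0)$, with $\omega_0,\omega_1,\omega_2$ unrestricted. Then $N(L,\delta)$ grows polynomially in $L$. By Theorem 2 this drift costs nothing under any error law satisfying A2, and the same holds for sums of a fixed number of such terms.

When $\omega_2/\pi$ is irrational, Weyl's equidistribution theorem shows that the sample autocovariances of $d$ tend to those of white noise with variance $b^2/2$. No fixed linear filter removes such a drift, yet $\hat{\mathbf h}$ has the limiting maximum risk it would have if the drift were known up to its level.

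## 5. Discussion

When the regularity of the drift is measured in scans, the accuracy attainable for the HRF is given by (2.5), and neither the drift nor $\mathbf R$ has to be identifiable.

The results have limits. They rely on randomized stimuli and do not cover fixed block designs. They are uniform in the drift but pointwise in the error law, which, unlike in Guo and Zhang (2015), may not change with $n$. The length of the HRF is fixed, and all but $o(n)$ increments of the drift are bounded. Finally, the dictionary was chosen to make the proofs short. We have not studied its behavior in samples of realistic size.

## References

Bhattacharya, P. K. and Zhao, P.-L. (1997). Semiparametric inference in a partial linear model. *Ann. Statist.* **25**, 244-262.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301-1309.

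Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647-671.

Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Adv. Appl. Math.* **7**, 55-69.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855-903.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* **34**, 277-301.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32**, 1985-2028.

Cuzick, J. (1992). Efficient estimates in semiparametric additive regression models with unknown error distribution. *Ann. Statist.* **20**, 1129-1136.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42-47.

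Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* **1**, 1-49.

Goldenshluger, A. V. and Polyak, B. T. (1993). Estimation of regression parameters with arbitrary noise. *Math. Methods Statist.* **2**, 18-29.

Golubev, G. and Härdle, W. (2000). Second order minimax estimation in partial linear models. *Math. Methods Statist.* **9**, 160-175.

Guo, X. and Zhang, C. M. (2015). Estimation of the error autocorrelation matrix in semiparametric model for fMRI data. *Statist. Sinica* **25**, 475-498.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73-101.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6**, 695-709.

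Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**, 3396-3410.

Liang, T. and Recht, B. (2023). Randomization inference when N equals one. arXiv:2310.16989.

McGoff, K. and Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* **48**, 2031-2054.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38**, 301-339.

Pfanzagl, J. (1993). Incidental versus random nuisance parameters. *Ann. Statist.* **21**, 1663-1691.

Robinson, P. M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. *Ann. Statist.* **33**, 1800-1842.

Strasser, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. *Ann. Statist.* **24**, 879-901.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

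Walters, P. (1982). *An Introduction to Ergodic Theory*. Springer, New York.

Worsley, K. J., Liao, C. H., Aston, J., Petre, V., Duncan, G. H., Morales, F. and Evans, A. C. (2002). A general statistical analysis for fMRI data. *NeuroImage* **15**, 1-15.

Zhang, C. M. and Yu, T. (2008). Semiparametric detection of significant activation for brain fMRI. *Ann. Statist.* **36**, 1693-1725.

Zhang, Z., Ding, P., Zhou, W. and Wang, H. (2024). With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. arXiv:2410.05567.

## Appendix: Conditions and Proofs

**Condition A.**

A1. The process $\{s_t\}_{t\in\mathbb Z}$ is strictly stationary, $g$-dependent for a known fixed $g$, and independent of $\{\epsilon_t\}$, with $E|s_0|^4<\infty$. The matrix $\sum_k\Gamma(k)e^{ik\omega}$ is positive definite for every real $\omega$.

A2. The law of $\{\epsilon_t\}_{t\in\mathbb Z}$ does not depend on $n$. The process $\eta=\Delta\epsilon$ is strictly stationary and weakly mixing: $N^{-1}\sum_{k=1}^N|\operatorname{cov}\{f(\eta),f'(\theta^k\eta)\}|\to0$ for all bounded measurable $f,f'$.

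A3. The set $\mathcal X\subset[-B,B]^{\mathbb Z}$ is nonempty and closed in the product topology, $\theta\mathcal X=\mathcal X$, and $0\le\delta_n\to0$.

A4. $K\to\infty$, $0<\lambda\to0$, and $K+1/\lambda=O(n^\gamma)$ for every $\gamma>0$.

**Notation.**

1. The Wold decomposition of $\{s_t\}$ gives real matrices $A_0,\dots,A_g$ with $\Gamma(k)=\sum_iA_i^TA_{i+k}$, the other $A_i$ being zero. For finitely supported nonrandom $(f_r)$,
$$\operatorname{var}\Big(\sum_rs_r^Tf_r\Big)=\sum_t\Big|\sum_iA_if_{t+i}\Big|^2. \tag{S.1}$$
By A1, this lies between two positive multiples of $\sum_r|f_r|^2$.

2. For $\mathbb R^\ell$-valued functions of a stationary process, put $\Lambda\phi=\sum_iA_i\,\phi\circ\theta^i$ and
$$\langle\phi,\chi\rangle=E\{(\Lambda\phi)^T\Lambda\chi\}=\sum_kE\{\phi^T\Gamma(k)\,\chi\circ\theta^k\}.$$
Apply (S.1) to $f_r=\phi\circ\theta^r$ for $1\le r\le n$, take expectations and divide by $n$. This shows that $\|\phi\|=\langle\phi,\phi\rangle^{1/2}$ is equivalent to the $L^2$ norm. Note that $J(a;\xi)=\|\psi_a\|^2$.

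3. Let $\kappa_j=E(\tilde s_0\,a^T\Delta x_j)=\sum_k\Gamma(k)\dot a_{j-k}$, which vanishes unless $-g\le j\le m+g$. For an $\mathbb R^\ell$-valued test function $\phi$, put
$$D_a\phi=\sum_j\kappa_j^T\partial_j\phi,\qquad q_{a,\phi}=2D_a\phi-|\Lambda\phi|^2.$$

We use two standard facts repeatedly. The independent product of a weakly mixing process and an ergodic process is ergodic. Also, a sum of centered $g$-dependent variables converges in law to $N(0,b)$ if its variance tends to $b$ and the sum of the absolute third moments tends to zero (Chen and Shao (2004, Theorem 2.6); the case $b=0$ is trivial).

Lemmas 1–3 concern the information, Lemma 4 gives the lower bound, and Lemmas 5 and 6 give the upper bound.

**Lemma 1.** *Under A1, for any stationary $\xi$, $J(a;\xi)=\sup_\phi Eq_{a,\phi}(\xi)$. The supremum may be taken over all test functions, or over finite rational linear combinations of the dictionary. If $a\ne0$, then $J(a;\xi)>0$.*

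*Proof.* Suppose a score exists. By (2.4) and stationarity,

$$E\{f(\xi)\psi_a(\theta^r\xi)\}=\sum_t\dot a_{t-r}E\,\partial_tf(\xi). \tag{S.2}$$

Hence $ED_a\phi=\langle\phi,\psi_a\rangle$ and $Eq_{a,\phi}=\|\psi_a\|^2-\|\phi-\psi_a\|^2$. The formula follows by density.

Conversely, suppose the supremum is finite. Rescaling $\phi$ gives $|ED_a\phi|\le C\|\phi\|$, and we show that a score exists. By stationarity,
$$ED_a\phi=\sum_j\dot a_j^TE\,\partial_j\phi^*,\qquad \phi^*=\sum_k\Gamma(k)^T\phi\circ\theta^{-k}.$$
The inverse of $\sum_k\Gamma(k)^Te^{ik\omega}$ is smooth, so its Fourier coefficients $\Upsilon_i$ are absolutely summable. They are real.

Given a test function $\chi$, take $\phi=\sum_{|i|\le N}\Upsilon_i\,\chi\circ\theta^{-i}$. Then $\phi^*-\chi$ is a combination of the functions $\chi\circ\theta^{-i}$ with $|i|>N-g$. For large $N$ these do not involve $e_0,\dots,e_m$. Thus
$$\Big|\sum_j\dot a_j^TE\,\partial_j\chi\Big|=|ED_a\phi|\le C(E|\chi|^2)^{1/2},$$
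with $C$ free of $\chi$. The Riesz representation theorem provides $\psi_a$.

To pass to the dictionary, multiply $\phi$ by a smooth cutoff in its coordinates that equals one on $[-N,N]$ and zero outside $[-2N,2N]$. Extend the product with period $2\pi N$ in each coordinate. The result agrees with $\phi$ on the inner cube, has $C^1$ norm bounded in $N$, and is a $C^1$ limit of rational combinations of the dictionary. Dominated convergence gives the claim.

Finally, $J(a;\xi)=0$ forces $\psi_a=0$. Then (2.4) with $f=\arctan e_j$ gives $\dot a_j=0$ for all $j$, so $a=0$. ■

**Lemma 2.** *Assume A1. Let $\xi$ be stationary and let $\mathcal C$ be a finite set of test functions. There is a constant $C$, depending only on $\mathcal C$, $a$ and the law of the stimuli, such that for every finite $\mathcal Z\subset\mathbb R^{\mathbb Z}$, every integer $L\ge1$ and every $\beta>0$,*

$$J(a;\xi)\ge E\max_{\chi\in\mathcal C,\,z\in\mathcal Z}\frac1L\sum_{r=1}^Lq_{a,\chi}\big(\theta^r(\xi-z)\big)-C\Big(\beta+\frac1L\Big)-\frac{\log(|\mathcal C||\mathcal Z|)}{\beta L}.$$

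*Proof.* For $\iota=(\chi,z)$, let $H_\iota(e)=\sum_{r=1}^Lq_{a,\chi}(\theta^r(e-z))$ and $\pi_\iota=e^{\beta H_\iota}/\sum_{\iota'}e^{\beta H_{\iota'}}$. Each coordinate enters a bounded number of terms of $H_\iota$. So $|\partial_jH_\iota|\le C$ and $\sum_\iota|\partial_j\pi_\iota|\le C\beta$. Define the test function

$$\phi(e)=\frac1L\sum_{r=1}^L\sum_\iota\pi_\iota(\theta^{-r}e)\,\chi(e-\theta^rz).$$

Write this as $\phi(e)=\operatorname{Av}\chi(e-\theta^rz)$, where Av is the average over $(r,\iota)$ with weights $L^{-1}\pi_\iota(\theta^{-r}e)$. The product rule gives
$$D_a\phi(e)=\operatorname{Av}(D_a\chi)(e-\theta^rz)+O(\beta).$$
For $0\le i\le g$, replacing $r$ by $r+i$ gives $\phi(\theta^ie)=\operatorname{Av}\chi(\theta^i(e-\theta^rz))+O(1/L)$. Therefore
$$\Lambda\phi(e)=\operatorname{Av}(\Lambda\chi)(e-\theta^rz)+O(1/L).$$
By Jensen's inequality, $q_{a,\phi}(e)\ge\operatorname{Av}q_{a,\chi}(e-\theta^rz)-C(\beta+1/L)$.

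Take expectations at $e=\xi$, replacing $\xi$ by $\theta^r\xi$ in the $r$th term. This gives
$$Eq_{a,\phi}(\xi)\ge\frac1LE\sum_\iota\pi_\iota(\xi)H_\iota(\xi)-C\Big(\beta+\frac1L\Big).$$
Moreover,
$$\beta\sum_\iota\pi_\iota H_\iota=\log\sum_\iota e^{\beta H_\iota}+\sum_\iota\pi_\iota\log\pi_\iota\ge\beta\max_\iota H_\iota-\log(|\mathcal C||\mathcal Z|).$$
Lemma 1 completes the proof. ■

**Lemma 3.** *Assume A1–A3.*

*(i) The infimum defining $J_{\mathcal X}(a)$ is attained at an ergodic $Q$. The supremum defining $v(\mathbf c)$ is finite and attained.*

*(ii) If $\eta$ has score $\psi_a$, then $\eta+\zeta$ has score $E(\psi_a\mid\eta+\zeta)$, and*
$$J_Q(a)=J_0(a)-\|\psi_a-E(\psi_a\mid\eta+\zeta)\|^2.$$
*In all cases $J_Q\le J_0$.*

*Proof.* (i) The set $\mathcal M$ is nonempty and weakly compact. By Lemma 1, $J_Q(a)$ is a supremum of continuous functions of $(Q,a)$. So it is lower semicontinuous, and it is positive for $a\ne0$. The infimum over $Q$ is therefore attained, and so is the maximum of $(\mathbf c^Ta)^2/J_Q(a)$ over $Q\in\mathcal M$ and $|a|=1$. This ratio is unchanged when $a$ is rescaled.

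Let $Q=\int Q_\omega\,d\mu(\omega)$ be the ergodic decomposition of a minimizer. Under each $Q_\omega$, the process $\eta+\zeta$ is ergodic by A2. Apply Lemma 2 with $\mathcal Z=\{0\}$, and let $L\to\infty$ and then $\beta\to0$. The ergodic theorem gives
$$J_Q(a)\ge\int\max_{\chi\in\mathcal C}E_{Q_\omega}q_{a,\chi}(\eta+\zeta)\,d\mu(\omega).$$
Let $\mathcal C$ increase to the countable family in Lemma 1. Monotone convergence gives $J_Q(a)\ge\int J_{Q_\omega}(a)\,d\mu(\omega)$, so some $Q_\omega$ is also a minimizer.

(ii) For fixed $\zeta$, apply (2.4) to $f(\cdot+\zeta)$, and then average over $\zeta$. This identifies the score. The $\sigma$-field of $\eta+\zeta$ is shift-invariant, so conditioning on it commutes with $\Lambda$. The formula is then Pythagoras' theorem. ■

**Lemma 4.** *Assume A1. Let $\xi$ be stationary, ergodic and independent of the stimuli, with $J=J(a;\xi)<\infty$. Let $P_{n,\tau}$ be the joint law of $(s_t)_{t=2-m}^n$ and $(\xi_t+\tau n^{-1/2}a^T\Delta x_t)_{t=2}^n$. There are statistics $Z_n$ such that, under $P_{n,0}$, $Z_n\to N(0,J)$ in law and, for every real $\tau$,*

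$$\log\frac{dP_{n,\tau}}{dP_{n,0}}=\tau Z_n-\frac{\tau^2J}2+o_P(1).$$

*Proof.* Put $b_t=n^{-1/2}a^T\Delta x_t$ and $Z_n^*=n^{-1/2}\sum_{r=2-m}^n\tilde s_r^T\psi_a(\theta^r\xi)$. Write $E_\xi$ for expectation with the stimuli fixed. By (2.3) and (S.2), every test function $F$ of $e_2,\dots,e_n$ satisfies

$$\sum_tb_t\,E_\xi\,\partial_tF(\xi)=E_\xi\{F(\xi)Z_n^*\}. \tag{S.3}$$

Fix $\delta\in(0,1)$ and a test function $\phi$ with $\|\phi-\psi_a\|\le\delta$. Let

$$W(e)=n^{-1/2}\sum_r\tilde s_r^T\phi(\theta^re), \tag{S.4}$$

summed over those $r\in[2,n]$ for which only $e_2,\dots,e_n$ are involved. By (S.1), $\limsup_nE|W(\xi)-Z_n^*|^2\le\delta^2$.

Given $\xi$, the variance of $W(\xi)$ tends almost surely to $\|\phi\|^2$, so $W(\xi)\to N(0,\|\phi\|^2)$ in law. Since $\delta$ is arbitrary, $Z_n^*\to N(0,J)$ in law. Let $Z_n$ be the conditional expectation of $Z_n^*$ given the data under $P_{n,0}$. It is at least as close to $Z_n^*$ in $L^2$ as $W(\xi)$ is, so $Z_n-Z_n^*\to0$ in $L^2$.

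Taylor's formula gives, uniformly in $|\nu|\le|\tau|$,
$$W(\xi+\nu b)=W(\xi)+\frac\nu n\sum_r\sum_j\tilde s_r^T\partial_j\phi(\theta^r\xi)\,a^T\Delta x_{r+j}+O_{L^1}(n^{-1/2}).$$
The pair $(s,\xi)$ is ergodic, so the coefficient of $\nu$ tends in $L^1$ to $ED_a\phi=\langle\phi,\psi_a\rangle$. This limit is within $\delta J^{1/2}$ of $J$. Hence $R(\nu)=Z_n^*-W(\xi+\nu b)+\nu J$ satisfies

$$\limsup_n\sup_{|\nu|\le|\tau|}E|R(\nu)|\le C\delta. \tag{S.5}$$

Let $k$ be smooth with $1_{[-A,A]}\le k\le1_{[-A-1,A+1]}$. For a test function $F$ of $e_2,\dots,e_n$ with $|F|\le1$, put $F_\nu=F\,k(W)\exp(-\nu W+\nu^2J/2)$. By (S.3),
$$\frac d{d\nu}E_\xi F_\nu(\xi+\nu b)=E_\xi\{F_\nu(\xi+\nu b)R(\nu)\}.$$
Here $|F_\nu|\le C_A$, a constant free of $n$ and $\delta$. Integrate from $0$ to $\tau$, take the supremum over $F$, and average over the stimuli. By (S.5), the signed measure
$$k(W)e^{-\tau W+\tau^2J/2}\,dP_{n,\tau}-k(W)\,dP_{n,0}$$
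has total variation at most $C_A\delta+o(1)$. The same bound holds for its part that is absolutely continuous with respect to $P_{n,0}$:
$$E_{n,0}\Big\{k(W)\Big|e^{-\tau W+\tau^2J/2}\frac{dP_{n,\tau}}{dP_{n,0}}-1\Big|\Big\}\le C_A\delta+o(1).$$
Also $\limsup_nP_{n,0}(|W|>A)\le(J^{1/2}+1)^2/A^2$. Letting $n\to\infty$, then $\delta\to0$, and then $A\to\infty$ proves the expansion. ■

**Lemma 5.** *Assume A1 and A4, and fix $B'>0$. Let $u$ in (2.1) be nonrandom, with $|\Delta u_t|\le B'$ for at least $n/2$ values of $t$. There are nonrandom matrices $V_n\succ0$ and $0\preceq\Xi_n\preceq\mathbf I$, depending on $u$, such that the following hold uniformly in $u$ and $\mathbf h$.*

*(i) $V_n^{-1/2}\hat VV_n^{-1/2}\to\mathbf I$ in probability. The bounded Lipschitz distance between the law of $\sqrt n\,V_n^{-1/2}(\hat{\mathbf h}-\mathbf h)$ and $N(0,\Xi_n)$ tends to zero.*

*(ii) For each finite combination $\phi$ of the dictionary, uniformly in $|a|=1$,*
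$$a^TV_n^{-1}a\ge\frac1n\sum_{t\in\mathcal T}q_{a,\phi}(\theta^t\Delta u)-o(1).$$

*Proof.* It suffices to treat an arbitrary sequence of such $(u,\mathbf h)$.

We begin with Step I. The gradient of the criterion at $\mathbf h$ is a sum of the $\Delta x_t$ with bounded nonrandom weights, so it is $O_P(n^{1/2})$. By (2.3) and A1, $E(\Delta x_t\Delta x_t^T1\{|\Delta x_t|\le A\})\succ0$ for some $A$. In the Hessian, keep only the terms with $|\Delta u_t|\le B'$ and $|\Delta x_t|\le A$. By Chebyshev's inequality, with probability tending to one, the Hessian is at least a fixed positive multiple of $n\mathbf I$ throughout $|b-\mathbf h|\le1$. Convexity gives $\tilde{\mathbf h}-\mathbf h=O_P(n^{-1/2})$.

Let $\Omega_n$ be $\hat\Omega$ with $(\mathbf h,\Gamma)$ in place of $(\tilde{\mathbf h},\hat\Gamma)$. Since $\sum_rf_{k,r}=0$, the vector $\sqrt n\,M(\mathbf h)$ has mean zero and covariance $\Omega_n-\lambda\mathbf I$. Define $G_n$ and $V_n$ by
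$$(G_na)_k=\frac1n\sum_{r\in\mathcal T}D_a\phi_k(\theta^r\Delta u),\qquad V_n=(G_n^T\Omega_n^{-1}G_n+\lambda\mathbf I)^{-1}.$$

Write $O^*(c_n)$ for a term that is $O_P(c_nn^\gamma)$ for every $\gamma>0$. By A4, the matrices $G_n$, $\Omega_n^{\pm1}$ and $V_n^{\pm1}$ are $O^*(1)$. With $\bar s$ the mean of $s_r$ over $\mathcal T$, the derivative of $-M_k$ at $\mathbf h$ in direction $a$ is
$$\frac1n\sum_{r\in\mathcal T}(s_r-\bar s)^T\sum_j\partial_j\phi_k(\theta^r\Delta u)\,a^T\Delta x_{r+j}.$$
Replacing $\bar s$ by $Es_0$ changes this by $O^*(n^{-1/2})$. The resulting sum has mean $(G_na)_k$. Its summands are $O(K)$-dependent with second moments $O(K^2)$, so its variance is $O(K^3/n)$.

The second derivatives of $M_k$ are bounded, uniformly in $b$, by
$$\frac{K^2}n\sum_{r\in\mathcal T}|s_r-\bar s|\sum_{|j|\le K}|\Delta x_{r+j}|^2=O^*(1).$$
Similarly, $n^{-1}\sum_r|f_{k,r}(\tilde{\mathbf h})-f_{k,r}(\mathbf h)|=O^*(n^{-1/2})$. Also $\hat\Gamma-\Gamma=O_P(n^{-1/2})$. It follows that $\hat G-G_n$, $\hat\Omega-\Omega_n$ and $\hat V-V_n$ are $O^*(n^{-1/2})$, and that
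$$M(\tilde{\mathbf h})=M(\mathbf h)-\hat G(\tilde{\mathbf h}-\mathbf h)+O^*(n^{-1}).$$
This proves the first claim in (i).

Substitute the last display into (2.6), and use $\mathbf I-\hat V\hat G^T\hat\Omega^{-1}\hat G=\lambda\hat V$. We obtain
$$\sqrt n\,V_n^{-1/2}(\hat{\mathbf h}-\mathbf h)=V_n^{1/2}G_n^T\Omega_n^{-1}\sqrt n\,M(\mathbf h)+\lambda V_n^{1/2}\sqrt n(\tilde{\mathbf h}-\mathbf h)+o_P(1).$$
Since $V_n\preceq\lambda^{-1}\mathbf I$, the second term is $O_P(\lambda^{1/2})$. The first term is a sum of the $\tilde s_r$ with nonrandom matrix weights of size at most $n^{-1/2+o(1)}$. Its covariance $\Xi_n$ satisfies
$$\Xi_n\preceq V_n^{1/2}G_n^T\Omega_n^{-1}G_nV_n^{1/2}\preceq\mathbf I.$$
The central limit theorem, applied along subsequences on which $\Xi_n$ converges, completes (i).

For (ii), write $\phi=\sum_k\beta_k\phi_k$. Then
$$a^TV_n^{-1}a\ge a^TG_n^T\Omega_n^{-1}G_na\ge2\beta^TG_na-\beta^T\Omega_n\beta.$$
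By (S.1), $\beta^T\Omega_n\beta-\lambda|\beta|^2$ equals, up to $O(1/n)$, $n^{-1}$ times the sum of squared deviations of $\Lambda\phi(\theta^t\Delta u)$ from its mean over $\mathcal T$. It is therefore at most $n^{-1}\sum_{t\in\mathcal T}|\Lambda\phi(\theta^t\Delta u)|^2+O(1/n)$. Since $\lambda\to0$, (ii) follows. ■

**Lemma 6.** *Assume A2–A4, and take any sequence $\mathbf d\in\mathcal D_n$. For a suitable $B'$, the condition on $u=\mathbf d+\boldsymbol\epsilon$ in Lemma 5 holds with probability tending to one. Every subsequence has a further subsequence and a $Q\in\mathcal M$ such that, for all test functions $f$,*
$$\frac1n\sum_{t\in\mathcal T}f(\theta^t\Delta u)\to Ef(\eta+\zeta)\quad\text{in probability},\qquad\zeta\sim Q.$$

*Proof.* Choose $B''$ with $P(|\eta_0|\le B'')>3/4$. The first claim holds with $B'=B+B''+1$, by the ergodic theorem and (2.2).

Let $z=z^{(n)}\in\mathcal X$ be as in (2.2). Replacing $\Delta d$ by $z$ changes the average by $O(\delta_n)$. The laws $n^{-1}\sum_{t=1}^n\delta_{\theta^tz}$ on the compact set $\mathcal X$ converge along a further subsequence, and the limit $Q$ is stationary. The map $z\mapsto Ef(\eta+z)$ is continuous, so the mean of the average tends to $Ef(\eta+\zeta)$.

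For any $\delta>0$, each function $f(\cdot+z)$ with $z\in\mathcal X$ is uniformly within $\delta$ of one of finitely many bounded functions $f_1,\dots,f_N$. The covariance of the terms at $t$ and $t+k$ is thus at most
$$\sum_{i,j}|\operatorname{cov}\{f_i(\eta),f_j(\theta^k\eta)\}|+C\delta$$
in absolute value. By A2, the variance of the average tends to zero. ■

**Proof of Theorem 1.** Write $v=v(\mathbf c)$, which is finite by Lemma 3.

*Upper bound.* Take any sequence $(\mathbf h,\mathbf d)$, and pass to a subsequence and a law $Q$ as in Lemma 6. Let $v'>v$. For each unit vector $a_*$, (2.5) and the positivity of $J_Q$ give $J_Q(a_*)>(\mathbf c^Ta_*)^2/v'$. By Lemma 1, some combination $\phi$ of the dictionary makes
$$Eq_{a,\phi}(\eta+\zeta)-(\mathbf c^Ta)^2/v'$$
positive and bounded away from zero for $a$ near $a_*$. Cover the unit sphere by finitely many such neighborhoods.

Since $q_{a,\phi}$ is affine in $a$, the convergence in Lemma 6 is uniform over $|a|=1$. By Lemma 5(ii), with probability tending to one, $a^TV_n^{-1}a\ge(\mathbf c^Ta)^2/v'$ for all $a$. This is the same as $\mathbf c^TV_n\mathbf c\le v'$. The sequence was arbitrary, so

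$$\sup_{\mathbf d\in\mathcal D_n}P(\mathbf c^TV_n\mathbf c>v')\to0. \tag{S.6}$$

Now apply Lemma 5(i) conditionally on the errors. It gives $\limsup_n\mathcal R_n(\mathbf c^T\hat{\mathbf h})\le E\mathcal L(v'^{1/2}|Z|)$, and we let $v'\downarrow v$.

*Lower bound.* This is trivial if $v=0$. Otherwise Lemma 3 gives $a$ and an ergodic $Q$ with $J=J_Q(a)<\infty$ and $(\mathbf c^Ta)^2/J=v$. Take $\mathbf h=\tau a/\sqrt n$. Draw the drift independently of stimuli and errors, with $\Delta d_t=\zeta_t$ and with $d_1$ independently uniform on $[-n,n]$. Every realization belongs to $\mathcal D_n$.

The process $\xi=\eta+\zeta$ is ergodic, and $(s,\Delta y)$ has the law $P_{n,\tau}$ of Lemma 4. The only other datum is $y_1$. Replacing it by an independent uniform variable on $[-n,n]$ changes the law of the data, in total variation, by at most
$$E\min(1,|x_1^T\mathbf h+\epsilon_1|/n)\to0.$$
After this replacement the likelihood ratios are those of Lemma 4.

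For such a family, the local asymptotic minimax theorem (van der Vaart and Wellner (1996, Theorem 3.11.5)) states that any estimates $T_n$ satisfy
$$\sup_F\ \liminf_n\ \max_{\tau\in F}E_\tau\,\mathcal L\big(|\sqrt n\,T_n-\tau\,\mathbf c^Ta|\big)\ge E\,\mathcal L\big(|\mathbf c^Ta|J^{-1/2}|Z|\big),$$
where $F$ ranges over finite subsets of $\mathbb R$. Each expectation on the left is at most $\mathcal R_n(T_n)+o(1)$. This completes the proof. ■

**Proof of Proposition 1.** Condition on the errors and use Lemmas 5 and 6.

Under the null in (i),
$$\mathbb K=|\Pi_n\sqrt n\,V_n^{-1/2}(\hat{\mathbf h}-\mathbf h)|^2\{1+o_P(1)\},$$
where $\Pi_n$ is the orthogonal projection on the row space of $\mathbf UV_n^{1/2}$. Every limit law of $\mathbb K$ is that of a weighted sum of $K_0$ independent $\chi_1^2$ variables, with weights in $[0,1]$. This proves (i), and the level in (ii) follows in the same way.

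For the power, take $v'>v$ with $\tau>z_\alpha v'^{1/2}$. By (S.6), the critical value is at most $z_\alpha v'^{1/2}+o_P(1)$. Conditionally, $\sqrt n\,\mathbf c^T\hat{\mathbf h}$ is asymptotically normal with mean $\tau$ and variance at most $v'$. The minimum power is therefore asymptotically at least $\Phi(\tau v'^{-1/2}-z_\alpha)$, and we let $v'\downarrow v$.

For the converse, use the random drift from the lower bound above, and test $\mathbf h=0$ against $\mathbf h=\tau a/(\sqrt n\,\mathbf c^Ta)$. By Lemma 4, the log likelihood ratio tends under the null to $N(-\tau^2/(2v),\tau^2/v)$. The Neyman–Pearson lemma bounds the average power, and hence the minimum power, by $\Phi(\tau v^{-1/2}-z_\alpha)+o(1)$. ■

**Proof of Theorem 2.** (i) Fix $Q\in\mathcal M$ and a test function $\chi$. Apply Lemma 2 with $\xi=\eta+\zeta$ and $\mathcal C=\{\chi\}$, taking for $\mathcal Z$ a covering set of size $N(L,\delta)$. If $z\in\mathcal Z$ is within $\delta$ of $\zeta$ on $1,\dots,L$, then
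$$\frac1L\sum_{r=1}^Lq_{a,\chi}\big(\theta^r(\eta+\zeta-z)\big)\ge\frac1L\sum_{r=1}^Lq_{a,\chi}(\theta^r\eta)-C\Big(\delta+\frac1L\Big).$$
Therefore
$$J_Q(a)\ge Eq_{a,\chi}(\eta)-C\Big(\delta+\beta+\frac1L\Big)-\frac{\log N(L,\delta)}{\beta L}.$$
Let $L\to\infty$, then $\beta,\delta\to0$, and take the supremum over $\chi$. This gives $J_Q\ge J_0$, and Lemma 3(ii) gives the reverse inequality.

(ii) Topological entropy is the supremum of the Kolmogorov–Sinai entropies of the laws in $\mathcal M$ (Walters (1982, Theorem 8.6)). So some $Q\in\mathcal M$ has positive entropy. Dyadic partitions of the coordinates generate the Borel sets. Hence, for some $i$, the finite-valued process $X_t=\lfloor2^i\zeta_t\rfloor$ has entropy rate $H>0$.

We first bound the mutual information $\mathrm{MI}_N$ between $N$ consecutive coordinates of $\zeta$ and the same coordinates of $\xi=\eta+\zeta$. These coordinates of $\eta$ have covariance $\sigma^2T_N$, where $T_N$ has eigenvalues $2-2\cos\{\pi j/(N+1)\}$ for $1\le j\le N$. Mutual information is at most the mean Kullback–Leibler divergence of $N(\zeta,\sigma^2T_N)$ from any fixed law. Taking that law to be $N(0,\sigma^2T_N+\sigma\mathbf I)$ gives
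$$\mathrm{MI}_N\le\frac12\log\det(\mathbf I+\sigma^{-1}T_N^{-1})+\frac{NB^2}{2\sigma}\le(N+1)\gamma(\sigma),$$
where
$$\gamma(\sigma)=\frac1{2\pi}\int_0^\pi\log\Big\{1+\frac1{\sigma(2-2\cos\omega)}\Big\}d\omega+\frac{B^2}{2\sigma}.$$
Since $\gamma(\sigma)\to0$ as $\sigma\to\infty$, we may take $\sigma$ so large that $\gamma(\sigma)<H$.

Now $\epsilon_0=\lim_kk^{-1}\sum_{j=1}^k(\epsilon_0-\epsilon_j)$ is a function of $\eta$. Gaussian integration by parts shows that $\eta$ has score $\psi_a=\sigma^{-2}\sum_ja_j\epsilon_j$.

Suppose $J_Q(a)=J_0(a)$ for some $a\ne0$. By Lemma 3(ii), $\psi_a$ and all its shifts are functions of $\xi$. A nonzero trigonometric polynomial vanishes only on a null set, so the shifts of a nonzero component of $\psi_a$ span the closed linear span of $\{\epsilon_t\}$. Thus $\epsilon$, and with it $\zeta$, is a function of $\xi$.

For any $\delta>0$ there is then a $k$ such that the conditional entropy of $X_0$ given $\xi_{-k},\dots,\xi_k$ is at most $\delta$. Hence $NH\le\mathrm{MI}_{N+2k}+N\delta$ for all $N$. This gives $H\le\gamma(\sigma)$, a contradiction.

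So $J_Q(a)<J_0(a)<\infty$ for every $a\ne0$. Taking the $a$ that attains $v_0(\mathbf c)$ proves (ii). ■

**Proof of Theorem 3.** A stationary Gaussian process with a spectral density is mixing, so A2 holds. Let $\Sigma$ be the covariance operator of $\epsilon$ on $\ell^2(\mathbb Z)$, and put $\nu_t=(\Sigma^{-1}\epsilon)_t$. Then $E(\nu_t\epsilon_{t'})=1\{t=t'\}$. As above, $\epsilon$ is a function of $\eta$, and $\eta$ has score $\psi_a=\sum_ja_j\nu_j$.

The $t$th entry of $\Sigma_n^{-1}\boldsymbol\epsilon$ is $E(\nu_t\mid\epsilon_1,\dots,\epsilon_n)$. By martingale convergence and stationarity, its mean squared distance from $\nu_t$, averaged over $t$, tends to zero. Put
$$Y_n=n^{-1/2}a^T\mathbf S_0^T\Sigma_n^{-1}\boldsymbol\epsilon,\qquad Y_n^*=n^{-1/2}\sum_{r=2-m}^n\tilde s_r^T\psi_a(\theta^r\eta).$$
By (S.1), $E(Y_n-Y_n^*)^2\to0$. Hence $EY_n^2\to J_0(a)$, which is the first formula.

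Next, $\rho_n(a)=\inf_T\sup_{\mathbf d}E(Y_n-T)^2$, where $T=n^{-1/2}a^T\mathbf S_0^T\Sigma_n^{-1}(u-\hat{\mathbf d})$. The infimum is unchanged if $T$ ranges over all forms $n^{-1/2}\sum_r\tilde s_r^Tf_r(u)$. To see this, fix $\boldsymbol\epsilon$ and project such a form, in $L^2$ of the stimuli, on $\{a^T\mathbf S_0^Tw:w\in\mathbb R^n\}$. This space contains $Y_n$, so the loss does not increase. Replacing $Y_n$ by $Y_n^*$ changes $\rho_n(a)^{1/2}$ by $o(1)$, and we do so below.

*Upper bound for $\rho_n(a)$.* The quantity $Eq_{a,\phi}(\eta+\zeta)$ is concave in $\phi$, and is affine and continuous in $Q$ on the compact convex set $\mathcal M$. Under these conditions the minimax theorem of Fan (1953) allows $\sup_\phi$ and $\min_Q$ to be exchanged. So, for any $\delta>0$, a single test function $\phi$ satisfies $Eq_{a,\phi}(\eta+\zeta)\ge J_{\mathcal X}(a)-\delta$ for all $Q\in\mathcal M$.

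The function $F(z)=E|\Lambda\phi(\eta+z)-\Lambda\psi_a(\eta)|^2$ is continuous on $\mathcal X$. By Lemma 3(ii),
$$\int F\,dQ=J_0(a)-Eq_{a,\phi}(\eta+\zeta)\le J_0(a)-J_{\mathcal X}(a)+\delta.$$
Take $T=W(\Delta u)$, with $W$ as in (S.4). By (S.1), its risk at $\Delta d=z$ is $n^{-1}\sum_{t=1}^nF(\theta^tz)+O(1/n)$, uniformly in $z$. All weak limits of the laws $n^{-1}\sum_t\delta_{\theta^tz^{(n)}}$ lie in $\mathcal M$. Therefore $\limsup_n\rho_n(a)\le J_0(a)-J_{\mathcal X}(a)$.

*Lower bound for $\rho_n(a)$.* Let $Q$ attain $J_{\mathcal X}(a)$. Draw $\Delta d$ from $Q$ and, independently, $d_1$ uniformly from $[-A,A]$. Write $\psi_r=\psi_a(\theta^r\eta)$. The Bayes rule is $f_r=E(\psi_r\mid u_1,\dots,u_n)$.

Let $A\to\infty$ with $n$ fixed. The joint law of $(\epsilon,\zeta,u_1)$ approaches, in total variation, the law under which $u_1$ is independent of the rest. So $f_r-E(\psi_r\mid\Delta u_2,\dots,\Delta u_n)\to0$ in $L^1$, and also in $L^2$ by uniform integrability.

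Conditioning on the whole of $\eta+\zeta$ can only lower the Bayes risk. By (S.1) and Lemma 3(ii),
$$\liminf_n\rho_n(a)\ge\|\psi_a-E(\psi_a\mid\eta+\zeta)\|^2=J_0(a)-J_{\mathcal X}(a).$$

In the special case, the entries of $\mathbf S_0a$ are i.i.d. with variance $a^T\Gamma(0)a$. Hence $J_0(a)=\sigma^{-2}a^T\Gamma(0)a$, the limit $\rho$ exists, and $\lim_n\rho_n(a)=\rho\,\sigma^{-4}a^T\Gamma(0)a$. Thus $J_{\mathcal X}=(1-\rho/\sigma^2)J_0$. By Lemmas 1 and 3, $J_{\mathcal X}(a)>0$ for $a\ne0$. So $\rho<\sigma^2$, and (3.1) follows. ■
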